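# The Best Context Length under Concept Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under concept shift, optimally tuned ridge regression has two phases in the thermodynamic limit. More data helps in one and hurts in the other, and the learning curve is flat on the boundary. A learner, however, receives a single sequence of examples. We ask how many of these examples it would have been best to use. Under any nonzero concept shift, this number is almost surely finite. In dimension $P$ it is of order $1$ under strong shift, of order $P$ in a critical window of width $P^{-1/2}$, and of order $P^2$ under weak shift. We find its limiting distribution in every regime. At the transition, the flat curve resolves into an explicit Gaussian process which, for shrinking coefficients, has a symmetry exchanging short and long contexts. For anisotropic features, the best context length fluctuates about an interior thermodynamic optimum on the scale $P^{2/3}$.

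## 1 Individual learning curves

Concept shift changes the input-label relationship between training and testing. Nguyen, Schwab and Ngampruetikorn [1] studied it in ridge regression, with the coefficient vector rescaled by $\kappa$ and rotated by $\theta$ at test time. For isotropic features they found a phase transition. The limiting risk decreases with sample size when $\kappa\cos\theta>1/2$, increases when $\kappa\cos\theta<1/2$, and is constant on the boundary. They observed the same behavior in transformers solving regression in context, where the sample size is the context length.

This picture suggests using all the data in one phase and none in the other. On the boundary it offers no guidance.

We ask a question that the limiting curve cannot answer: *along one given prompt, which context length has the smallest risk?* The limiting curve levels off at long contexts and is level everywhere at the transition, so fluctuations can decide where the minimum lies. Locating it requires the joint law of the risk at all context lengths.

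Our main contributions are:

1. We determine the scale and limiting law of the best context length in both phases and throughout the crossover.
2. We identify the critical learning curve and show that it is self-dual for shrinking coefficients.
3. We prove a cube-root law for nonmonotonic learning curves with anisotropic features.
4. We give two identities at the transition that are exact in finite dimensions.

## 2 Regression setting

**Data.** A prompt is an infinite sequence of pairs
$$y_n=\beta^\top x_n+\sigma\xi_n,\qquad (x_n,\xi_n)\overset{\text{iid}}{\sim}\mathcal N(0,I_P)\times\mathcal N(0,1),$$
with $P\ge2$ and $\sigma^2=1/\mathrm{SNR}>0$. The test coefficients are
$$\tilde\beta=c\beta+\tau\|\beta\|u,\qquad c=\kappa\cos\theta,\quad \tau=\kappa\sin\theta\ge0,$$
where $u$ is a unit vector orthogonal to $\beta$. We treat both kinds of task considered in Ref [1], and distinguish them by an indicator $\iota$.

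- A *fixed task* ($\iota=1$) has deterministic $\beta$ and $u$, with $\|\beta\|=1$.
- A *Gaussian task* ($\iota=0$) has $\beta\sim\mathcal N(0,I_P/P)$, with $u$ uniform given $\beta$.

Three combinations of the parameters recur:
$$\varepsilon=2c-1,\qquad \delta^2=(1-c)^2+\tau^2,\qquad \nu^2=4(\tau^2+\kappa^2\sigma^2).$$
The transition is at $\varepsilon=0$, and $\delta=\|\tilde\beta-\beta\|/\|\beta\|$ is the size of the shift.

**Model.** Let $X_N=(x_1,\dots,x_N)\in\mathbb R^{P\times N}$. The in-distribution optimal penalty $\lambda=\sigma^2P/N$ gives
$$\hat\beta_N=(X_NX_N^\top+P\sigma^2I)^{-1}X_N\,y_{1:N},\qquad\hat\beta_0=0.\tag{1}$$
For Gaussian tasks this is the posterior mean.

**Risk.** We average over the test input only, so the risk of a prompt is $R_N=\|\hat\beta_N-\tilde\beta\|^2$. The *best context length* $N_*$ is the smallest minimizer of $R_N$ over $N\ge0$.

Without concept shift, $R_N$ is positive and tends to zero, so no minimizer exists. Any shift changes this. Fix $P$ and the task, with $\delta>0$. Then $R_N\to R_\infty=\|\beta-\tilde\beta\|^2$ almost surely, and $\sqrt N(R_N-R_\infty)$ has a nondegenerate centered normal limit. The event that $R_N<R_\infty$ infinitely often therefore has probability at least $1/2$. It is invariant under finite permutations of the examples, so it has probability one by the Hewitt–Savage law. Hence $N_*$ exists almost surely.

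## 3 High dimensional limit

We fix $\sigma$, let $P\to\infty$, and write $\Rightarrow$ for convergence in distribution. The proofs for this section are in the Appendix.

### 3.1 Isotropic features

Parametrize $\alpha=N/P$ by the *learned fraction* $\ell\in[0,1)$,
$$\alpha(\ell)=\ell+\frac{\sigma^2\ell}{1-\ell},\tag{2}$$
and let $\ell(\alpha)$ be the inverse function. The thermodynamic risk of Ref [1] is then $\kappa^2-\varepsilon\ell$.

To describe the fluctuations, define for $\ell\le\ell'$
$$\Gamma(\ell,\ell')=\frac{\sigma^2\,\ell\,(1-\ell')}{\sigma^2+(1-\ell)(1-\ell')},\qquad V(\ell)=\Gamma(\ell,\ell).\tag{3}$$
Let $Z_0$ be the continuous centered Gaussian process on $[0,1]$ with covariance $\Gamma(\ell,\ell')-2\iota V(\ell)V(\ell')$. With an independent standard Brownian bridge $B^\circ$, set
$$Z(\ell)=-h\ell+Z_0(\ell)+2\tau B^\circ(\ell).\tag{4}$$
Finally, let $T$ be the product of a uniform variable on $[0,1]$ and an independent $\chi^2_1$ variable.

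**Theorem 1.** *Let $(\kappa,\theta)$ depend on $P$ and converge to a finite limit with $\delta>0$. The following hold for both kinds of task. Parameters in the limit laws take their limiting values.*

**(a) Strong shift.** *If $\lim\varepsilon<0$, then $N_*\Rightarrow J$, where*
$$\mathbb E z^J=\exp\sum_{n\ge1}\frac{z^n-1}{n}\,p_n,\qquad p_n=\mathbb P\big(\nu\,\mathsf t_n>|\varepsilon|\sqrt n\big),$$
*and $\mathsf t_n$ has Student's distribution with $n$ degrees of freedom.*

**(b) Approach to the transition.** *If $\varepsilon\to0$ and $\varepsilon\sqrt P\to-\infty$, then $\varepsilon^2N_*/\nu^2\Rightarrow T$.*

**(c) Critical window.** *If $\varepsilon\sqrt P\to h\in\mathbb R$, then*
$$\sqrt P\,(R_{\lfloor\alpha P\rfloor}-R_0)\Rightarrow Z(\ell(\alpha))$$
*as processes in $\alpha\ge0$, in the uniform metric. Almost surely $Z$ has a unique minimizer $\ell_*$, which lies in $(0,1)$, and $N_*/P\Rightarrow\alpha_*:=\alpha(\ell_*)$.*

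**(d) Weak shift.** *If $\varepsilon\sqrt P\to+\infty$, then*
$$\frac{4\delta^2}{\sigma^2\varepsilon^2}\,\frac{N_*}{P^2}\Rightarrow\frac1T,\qquad \frac{\varepsilon P}{2\delta^2}\,(R_\infty-R_{N_*})\Rightarrow\mathrm{Exp}(1).$$

Up to passing to subsequences, these cases are exhaustive.

The probability that no context length beats the empty context serves as an order parameter. It tends to $\exp(-\sum_n p_n/n)>0$ in the strong phase and to zero in the other cases. As the shift weakens, $N_*$ grows like $\varepsilon^{-2}$ until it reaches order $P$, and then like $\varepsilon^2P^2$.

The scale $P^2$ has a simple interpretation. At $N\gg P$, the mean improvement still available is about $\varepsilon\sigma^2P/N$. The estimation error along $\beta-\tilde\beta$ changes the risk by about $2\delta\sigma/\sqrt N$, with random sign. The two balance at $N\asymp\sigma^2\varepsilon^2P^2/\delta^2$.

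### 3.2 The critical point

The process $Z$ has structure that the flat thermodynamic curve conceals.

**Theorem 2.** *Let $h=0$.*

1. *For shrinking coefficients ($\tau=0$) and every SNR,*
$$\alpha_*\overset{d}{=}\frac{(1+1/\mathrm{SNR})^2}{\alpha_*}.\tag{5}$$
*The law of the entire limiting curve is invariant under this inversion of $\alpha$.*
2. *As $\mathrm{SNR}\to\infty$, $\alpha_*$ becomes uniform on $[0,1]$ if $\tau>0$, whereas $\alpha_*\to1$ in probability if $\tau=0$.*
3. *As $\mathrm{SNR}\to0$, $\ell_*$ becomes uniform on $[0,1]$ for Gaussian tasks.*

By Eq (5), $1+1/\mathrm{SNR}$ is a median of $\alpha_*$ when $\tau=0$. Part 2 shows that the interpolation threshold leaves a trace even when optimal tuning removes double descent. For shrinking coefficients at high SNR, the best context length concentrates near $N=P$.

### 3.3 Anisotropic features

Anisotropy can give the thermodynamic curve an interior minimum [1]. We now ask how closely an individual prompt follows it.

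Let $x_n\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $s_+>s_->0$ with multiplicities $\rho_\pm P+O(1)$ and $\rho_\pm>0$. We take Gaussian tasks, so Eq (1) remains the posterior mean. Let $\tilde\beta=\mathcal K\beta$, where $\mathcal K$ multiplies the two eigenspaces by fixed $\kappa_\pm\ge0$. The risk is $R_N=\|\Sigma^{1/2}(\hat\beta_N-\tilde\beta)\|^2$.

Write $\langle\phi\rangle=\rho_+\phi_++\rho_-\phi_-$ and define $\omega(\alpha)\ge0$ by
$$\alpha=\omega E,\qquad E=\sigma^2+\langle a\rangle,\qquad a_\pm=\frac{s_\pm}{1+\omega s_\pm}.$$
The limit of $R_{\lfloor\alpha P\rfloor}-R_0$ is $f(\alpha)=\langle(1-2\kappa)(s-a)\rangle$. Its derivative in $\omega$ is $\langle(1-2\kappa)a^2\rangle$, and $a_-/a_+$ increases with positive derivative from $s_-/s_+$ to $1$. Thus $f$ has a unique minimizer $\alpha_0\in(0,\infty)$, with $f''(\alpha_0)>0$, when
$$\kappa_-<\tfrac12<\kappa_+,\qquad\frac{s_-^2}{s_+^2}<\frac{\rho_+(2\kappa_+-1)}{\rho_-(1-2\kappa_-)}<1.\tag{6}$$

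**Theorem 3.** *Under Eq (6), $N_*$ exists with probability tending to one, and*
$$\frac{N_*-\alpha_0P}{P^{2/3}}\Rightarrow\Big(\frac{4v}{f''(\alpha_0)^2}\Big)^{1/3}\operatorname*{argmin}_{r\in\mathbb R}\,\{r^2+B(r)\}.$$
*Here $B$ is a two-sided standard Brownian motion and*
$$v=4\omega'\langle s(1-\kappa)^2a^2\rangle+2Ef''-\omega'^2\langle a^2\rangle^2>0.\tag{7}$$
*Primes denote derivatives in $\alpha$, and all quantities are evaluated at $\alpha_0$.*

The thermodynamic curve therefore predicts the best context length of a prompt with a relative error of order $P^{-1/3}$. This is much larger than the $P^{-1/2}$ fluctuations of the risk itself.

## 4 Finite dimensions

We return to isotropic features. Two properties of the transition require no limit.

**Proposition 4.** *Let $\kappa\cos\theta=1/2$ and $P\ge2$.*

1. *For Gaussian tasks and all $M<N$, the law of $R_N-R_M$ is symmetric about zero. Each context length is equally likely to beat the other.*
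2. *For $\tau>0$ and noiseless minimum-norm regression, $N_*$ is uniform on $\{0,\dots,P-1\}$.*

*Proof.* For part 1, put $m=\hat\beta_M$, $d=\hat\beta_N-\hat\beta_M$ and $e=\beta-\hat\beta_N$. Given the inputs, these are increments of a Gaussian martingale, so they are independent and centered. Expanding the squares gives
$$R_N-R_M=d^\top(m-e)-2\tau\|\beta\|\,d^\top u.$$
Given $(m,d,e)$, the variable $\|\beta\|d^\top u$ has the law of $\sqrt{\|\beta\|^2\|d\|^2-(\beta^\top d)^2}\;u_1$, where $u_1$ is a coordinate of an independent uniform point on $S^{P-2}$. The radicand is the Gram determinant of $d$ and $m+e$, which is even in $d$. The map $(d,u_1)\mapsto(-d,-u_1)$ thus preserves the law and reverses the sign.

For part 2, condition on the task. Gram–Schmidt applied to $x_1,\dots,x_P$ gives a Haar orthonormal basis $b_1,\dots,b_P$, and for $N\le P$
$$R_N-R_0=-2\tau\|\beta\|\sum_{n\le N}(b_n^\top\beta)(b_n^\top u).$$
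The $P$ increments are exchangeable and sum to zero, and $R_N=R_0$ for $N\ge P$. The sum over a nonempty proper block is a nonconstant analytic function of a uniformly random subspace. Hence $R_0,\dots,R_{P-1}$ are almost surely distinct. Rotating the increments cyclically by one place preserves their law and moves the minimizer by one place modulo $P$. The minimizer is therefore uniform. ∎

## 5 Related works

The limiting risk of ridge regression is well understood in distribution [2, 3] and under distribution shift [1, 4]. Patil, Du and Tibshirani [4] prove that it is monotone in sample size when the penalty is tuned for the test distribution. We follow Ref [1] in tuning for the training distribution. The model, the phase boundary and the nonmonotonicity caused by anisotropy all come from that paper.

Closest to our analysis are two works on fluctuations. Li, Xie and Wang [5] prove central limit theorems for the in-distribution risk of minimum-norm least squares at a single sample size. Dörnemann and Dette [6] prove a functional limit theorem for spectral statistics along a growing sample, with $N/P$ in a compact subset of $(0,\infty)$. Our question requires control of the realized risk from $N=0$ to $N\gg P^2$. To our knowledge, the law of its minimizer has not been studied under concept shift.

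Several of our tools are classical. Extrema of drifted random walks and Brownian motion appear in change-point estimation [7, 8]. The law in Theorem 3 is Chernoff's [9], and our localization arguments follow Kim and Pollard [10]. The generating function in Theorem 1(a) and the cyclic argument in Proposition 4 come from the fluctuation theory of Sparre Andersen and Spitzer (see Ref [11]). Lemma 6 is a standard type of deterministic equivalent, proved by the Gaussian method of Ref [12]. Related traces for overlapping samples arise in the study of ridge ensembles [13].

## 6 Conclusion and outlook

For an individual prompt, the concept shift transition changes the best context length from order $1$, through order $P$, to order $P^2$. We have identified the limiting law in each regime, a duality at the critical point, and cube-root fluctuations about an anisotropic optimum.

The quantity $N_*$ depends on $\tilde\beta$, so it is a benchmark for truncation rules and cannot be computed from the prompt alone. In the weak phase, Theorem 1(d) shows that even this benchmark improves on unlimited context by only order $1/P$.

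Our proofs concern ridge regression, and we have run no transformer experiments. Proposition 4(1) suggests one. A transformer that implements the posterior mean must satisfy this symmetry at every pair of context lengths, which tests something that average learning curves do not measure.

## A Gaussian structure of the learning curve

Throughout the Appendix, $C$ denotes a constant independent of $P$. A subscript $X$ denotes conditioning on all the inputs.

**Representation.** Let $g,w\sim\mathcal N(0,I_P)$ be independent of each other, the inputs and the noise. Let $w_\perp$ be the part of $w$ orthogonal to $g$. Take $u=w_\perp/\|w_\perp\|$ and $\beta=g/b$, with $b=\sqrt P$ for Gaussian tasks and $b=\|g\|$ for fixed tasks. In the latter case, rotational invariance shows that the law of $(R_N)$ is unchanged. Define
$$A_N=\Big(I+\frac{X_NX_N^\top}{P\sigma^2}\Big)^{-1},\qquad \eta_N=\frac{A_NX_N\xi_{1:N}}{\sigma\sqrt P},$$
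$$m_N=(I-A_N)g+\eta_N,\qquad e_N=g-m_N.$$
Then $b\hat\beta_N=m_N+\zeta\eta_N$, where $\zeta=b/\sqrt P-1=O_{\mathbb P}(P^{-1/2})$. As $N\to\infty$, the quantities $A_N$, $\eta_N$ and $e_N$ vanish almost surely, which defines all sequences at $N=\infty$.

Given $X$, the vector $m_N$ is the posterior mean of $g$ in the Gaussian model, with posterior covariance $A_N$. For $M<N$, put $d=m_N-m_M$ and $D=A_M-A_N$. Then
$$m_M,\ d,\ e_N\ \text{ are independent centered Gaussians with covariances }\ I-A_M,\ D,\ A_N.\tag{8}$$
Also, $\eta_N$ is conditionally independent of $(g,w)$ with covariance $A_N-A_N^2$. Its increment $\eta_N-\eta_M=d-Dg$ has covariance $D-D^2$.

**A finite clock.** Set $t_N=\operatorname{Tr}(I-A_N)$, which increases strictly from $0$ to $P$. Since $A_{N-1}-A_N\preceq A_{N-1}$ has rank one,
$$t_N-t_{N-1}\le\|A_{N-1}\|\le1.\tag{9}$$
We regard sequences indexed by $N$ as continuous functions of $t\in[0,P]$, by linear interpolation between the points $t_N$. This preserves minima.

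Call $Y_N=U_N^\top\Theta U_N'-\mathbb E_X(U_N^\top\Theta U'_N)$ a *fluctuation* if $U,U'\in\{m,e,\eta,g,w\}$ and $\Theta$ is deterministic with $\|\Theta\|\le1$. The next lemma holds for anisotropic inputs as well.

**Lemma 5.**

(i) *Every fluctuation satisfies $\mathbb E_X\sup_{t,t'\in\mathcal I}|Y(t)-Y(t')|^4\le C|\mathcal I|^2$ for every interval $\mathcal I$. For any centers $t^\circ$ and scales $s$, the processes $s^{-1/2}[Y(t^\circ\pm sr)-Y(t^\circ)]$ are tight on bounded intervals of $r$. The same holds for interpolation in $N$.*

(ii) *Consider a linear combination of a fixed number of terms $s^{-1/2}Y_N$, with bounded coefficients and indices that may depend on $X$. Suppose its conditional variance converges in probability to a constant, and that $\|\mathrm{Cov}_XU_N\|\,\|\mathrm{Cov}_XU'_N\|/s\to0$ in probability for each term. Then it is asymptotically centered normal with that variance.*

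*Proof.* Wick's formula gives $\mathrm{Var}(U^\top U')\le2\|\mathrm{Cov}\,U'\|\operatorname{Tr}\mathrm{Cov}\,U$ for centered jointly Gaussian vectors. Our vectors have covariances at most $I$, and their increments have covariances at most $D$. Changing one factor at a time gives $\mathrm{Var}_X(Y_N-Y_M)\le8(t_N-t_M)$.

A centered quadratic form in standard Gaussians, with symmetric matrix $\mathsf M$, has $k$th cumulant $2^{k-1}(k-1)!\operatorname{Tr}\mathsf M^k$ for $k\ge2$. Its fourth moment is thus at most $15$ times its squared variance. Hence
$$\mathbb E_X|Y(t)-Y(t')|^4\le C|t-t'|^2$$
at the interpolation points. The bound extends to all $t,t'$ by splitting an increment into at most three pieces. Kolmogorov's continuity and tightness criteria give (i), and Eq (9) gives the version in $N$.

In (ii), each term has a matrix of operator norm at most $(\|\mathrm{Cov}_XU_N\|\|\mathrm{Cov}_XU_N'\|/s)^{1/2}$. Since $|\operatorname{Tr}\mathsf M^k|\le\|\mathsf M\|^{k-2}\operatorname{Tr}\mathsf M^2$, all cumulants of the combination beyond the second vanish in the limit. ∎

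**Decomposition of the risk.** Define
$$H_N=m_N^\top e_N,\quad L_N=m_N^\top w,\quad Q_N=\|m_N\|^2-t_N,\quad q_N=\operatorname{Tr}(A_N-A_N^2).$$
Note that $0\le q_N\le\min(t_N,P-t_N)$. We have $b\tilde\beta=c'g+\tau'w$, where
$$\tau'=\frac{\tau\|g\|}{\|w_\perp\|}=\tau+o_{\mathbb P}(1),\qquad c'=c-\frac{\tau'L_\infty}{\|g\|^2}=c+O_{\mathbb P}(P^{-1/2}).$$
Put $\varepsilon'=2c'-1$. Expanding $F_N:=b^2(R_N-R_0)$ gives
$$F_N=-\varepsilon't_N+\iota\frac{Q_\infty}{P}q_N-\varepsilon'Q_N-2c'H_N-2\tau'L_N+\zeta\mathcal Y_N,\tag{10}$$
where
$$\mathcal Y_N=2(m_N^\top\eta_N-q_N)+\zeta(\|\eta_N\|^2-q_N)-2\eta_N^\top(c'g+\tau'w).$$
Here we used $2\zeta+\zeta^2=\iota Q_\infty/P$. The term $\mathcal Y$ is a sum of fluctuations with $O_{\mathbb P}(1)$ coefficients that do not depend on $N$, and it vanishes at both endpoints.

For $M\le N$, Eq (8) gives
$$\begin{aligned}\mathrm{Cov}_X(H_M,H_N)&=\operatorname{Tr}[(I-A_M)A_N],&\mathrm{Cov}_X(L_M,L_N)&=t_M,\\ \mathrm{Cov}_X(H_N,Q_\infty)&=2q_N,&\mathrm{Var}_XQ_\infty&=2P.\end{aligned}\tag{11}$$
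The process $L$ is odd in $w$, so it is uncorrelated with $H$ and $Q$.

## B Random matrix traces

**Lemma 6.** *Let $\Lambda\succeq k_0I$ be deterministic, with $k_0>0$ fixed. Let $\Xi$ be a $P\times n$ standard Gaussian matrix with $n\le CP$. Put $W=\Xi\Xi^\top/(P\sigma^2)$ and $G=(\Lambda+W)^{-1}$, and let $\omega\ge0$ solve*
$$n/P=\omega\big[\sigma^2+P^{-1}\operatorname{Tr}(\Lambda+\omega I)^{-1}\big].\tag{12}$$
*For deterministic $\Theta$ with $\|\Theta\|\le1$, the difference $\operatorname{Tr}\Theta G-\operatorname{Tr}\Theta(\Lambda+\omega I)^{-1}$ has bounded mean and sub-Gaussian tails, uniformly in $P,n,\Lambda,\Theta$.*

*Proof.* The gradient of $\operatorname{Tr}\Theta G$ in $\Xi$ is $-G(\Theta+\Theta^\top)G\Xi/(P\sigma^2)$. Since $GWG\preceq G$, its Frobenius norm is at most $2k_0^{-3/2}/\sigma$. Gaussian concentration gives the tails about the mean.

Gaussian integration by parts gives, for any deterministic bounded $\Theta'$,
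$$P\sigma^2\,\mathbb E\operatorname{Tr}\Theta'GW=\mathbb E[(n-\operatorname{Tr}GW)\operatorname{Tr}\Theta'G]-\mathbb E\operatorname{Tr}\Theta'GWG.$$
The last term is $O(P)$. So is the covariance in the preceding term, because $0\le\operatorname{Tr}GW\le\min(n,P)$. With $\bar\omega=(n-\mathbb E\operatorname{Tr}GW)/(P\sigma^2)\ge0$, we obtain
$$\mathbb E\operatorname{Tr}\Theta'GW=\bar\omega\,\mathbb E\operatorname{Tr}\Theta'G+O(1).$$
Substituting $GW=I-G\Lambda$ and $\Theta'=(\Lambda+\bar\omega I)^{-1}\Theta$ proves the claim with $\bar\omega$ in place of $\omega$. Taking $\Theta'=I$ then shows that $\bar\omega$ solves Eq (12) up to $O(1/P)$. The right side of Eq (12) has derivative at least $\sigma^2$, so $\bar\omega-\omega=O(1/P)$. ∎

**Lemma 7.** *For isotropic inputs, the following hold uniformly over the stated ranges.*

(i) *For $\alpha\ge0$ and $M\le N\le\infty$,*
$$t_{\lfloor\alpha P\rfloor}/P=\ell(\alpha)+o_{\mathbb P}(1),\qquad P^{-1}\operatorname{Tr}[(I-A_M)A_N]=\Gamma(t_M/P,t_N/P)+o_{\mathbb P}(1).$$

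(ii) *If $N_0=o(P)$, then for $M\le N\le N_0$,*
$$t_N=\frac{1+o_{\mathbb P}(1)}{1+\sigma^2}N,\qquad\operatorname{Tr}[(I-A_M)A_N]=\frac{\sigma^2+o_{\mathbb P}(1)}{1+\sigma^2}\,t_M.$$

(iii) *If $N_0/P\to\infty$, then $\|NA_N/(P\sigma^2)-I\|=o_{\mathbb P}(1)$ for $N\ge N_0$.*

*Proof.* Lemma 6 with $\Lambda=I$ gives $P^{-1}\operatorname{Tr}A_{\lfloor\alpha P\rfloor}\to a$, where $\alpha=(1-a)(\sigma^2+a)/a$. By Eq (2), $a=1-\ell(\alpha)$.

Now take $M=\lfloor\alpha P\rfloor$ and $N=\lfloor\alpha'P\rfloor$ with $\alpha<\alpha'$, and put $a'=1-\ell(\alpha')$. Condition on the first $M$ inputs and apply Lemma 6 with $\Lambda=A_M^{-1}$. The choice $\Theta=I$ gives
$$\omega\to\frac{\alpha'-\alpha}{\sigma^2+a'}=\frac{(a-a')(\sigma^2+aa')}{aa'(\sigma^2+a')}.$$
The choice $\Theta=A_M$ and the resolvent identity give $P^{-1}\operatorname{Tr}A_MA_N=(a-a')/\omega+o_{\mathbb P}(1)$. Subtracting the limit from $a'$ yields $\sigma^2(1-a)a'/(\sigma^2+aa')$, which is Eq (3).

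Moving either index changes $\operatorname{Tr}[(I-A_M)A_N]$ by at most the change in the clock. Monotonicity of the clock and a finite grid in $\ell$ therefore give uniformity, including on the diagonal.

For (ii) and (iii), we use the following bound [14]. For $k\le n$, the singular values of a $k\times n$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.

In (ii), it gives $\|X_{N_0}^\top X_{N_0}/P-I\|\to0$ in probability, and principal submatrices inherit the bound. Thus $A_N$ acts as $\sigma^2/(1+\sigma^2)+o_{\mathbb P}(1)$ on the span of $x_1,\dots,x_N$, and as the identity on its complement. This span contains the range of $I-A_M$, which proves (ii). For (iii), take $x=N^{1/4}$ and sum the failure probabilities over $N\ge N_0$. ∎

## C Proof of Theorem 1

We use the argmin theorem [15, Theorem 3.2.2] in the following form. If processes converge in law uniformly on compact sets, their minimizers are tight, and the continuous limit has an almost surely unique minimizer, then the minimizers and minimum values converge in law.

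**The law of $T$.** By Williams' decomposition [16], $r+B(r)$ has a unique minimum on $[0,\infty)$, whose depth is exponential with rate $2$. Given depth $x$, the minimizer has the law of the first passage time to $-x$ of a Brownian motion with drift $-1$. Its Laplace transform is therefore
$$\int_0^\infty2e^{-2x}e^{-x(\sqrt{1+2z}-1)}dx=\frac{2}{1+\sqrt{1+2z}}=\int_0^1\frac{dx}{\sqrt{1+2zx}}=\mathbb Ee^{-zT}.$$

**Localization.** Suppose $|\varepsilon|\sqrt P\to\infty$. Set $\tilde F(t)=F(t)$ if $\varepsilon<0$, and $\tilde F(t)=F(P-t)-F(P)$ if $\varepsilon>0$.

By Eq (10), $\tilde F(t)$ is the sum of a drift $(1+o_{\mathbb P}(1))|\varepsilon|t$, uniformly in $t$, and finitely many fluctuation increments $\tilde Y(t)$ with $O_{\mathbb P}(1)$ coefficients. For $\vartheta,K>0$, Lemma 5(i) on dyadic intervals gives
$$\mathbb P\big(|\tilde Y(t)|>\vartheta|\varepsilon|t\text{ for some }t\ge K/\varepsilon^2\big)\le\sum_{j\ge0}\frac{C(2^{j+1}K/\varepsilon^2)^2}{(\vartheta2^jK/|\varepsilon|)^4}\le\frac{C}{\vartheta^4K^2}.$$
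Choose $\vartheta$ small and then $K$ large. With probability arbitrarily close to one, $\tilde F(t)>0=\tilde F(0)$ for all $t\ge K/\varepsilon^2$. Hence the minimizer of $\tilde F$ is $O_{\mathbb P}(\varepsilon^{-2})$.

**Part (a).** Localization and Lemma 7(ii) show that $N_*$ is tight. For fixed $N$, we have $X_N^\top X_N/P\to I$ and $\hat\beta_N=X_N(X_N^\top X_N+P\sigma^2I)^{-1}y_{1:N}$. With $\tilde y_n=\tilde\beta^\top x_n$, this gives
$$(1+\sigma^2)P(R_N-R_0)=\sum_{n\le N}y_n\Big(\frac{y_n}{1+\sigma^2}-2\tilde y_n\Big)+o_{\mathbb P}(1).$$
The pairs $(y_n,\tilde y_n)$ converge to independent Gaussian pairs with variances $1+\sigma^2$ and $\kappa^2$ and covariance $c$. Regressing $\tilde y_n$ on $y_n$ shows that the sums converge jointly to
$$S_N=\sum_{n\le N}\big(|\varepsilon|\gamma_n^2+\nu\gamma_n\gamma_n'\big),$$
with independent standard normal $\gamma_n,\gamma'_n$. This walk has positive drift and continuous steps. It therefore has a unique minimizer $J$, and $N_*\Rightarrow J$.

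Conditioning on the $\gamma_i$ gives $\mathbb P(S_n<0)=p_n$, which decays exponentially. Reversing the first $n$ steps gives
$$\mathbb P(J=n)=\mathbb P(S_1,\dots,S_n<0)\,\mathbb P(J=0).$$
The Sparre Andersen identity [11] states that
$$1+\sum_{n\ge1}z^n\,\mathbb P(S_1,\dots,S_n<0)=\exp\sum_{n\ge1}z^np_n/n.$$
Normalizing at $z=1$ proves (a).

**Part (b).** Put $s=\nu^2/[(1+\sigma^2)\varepsilon^2]$, so that $1\ll s\ll P$. Lemma 7(ii), with $N_0=\lceil\sqrt{sP}\rceil$, covers every range $t\le Ks$. On this range, Eq (10) and Lemma 5(i) give
$$F(t)=|\varepsilon|t-H(t)-2\tau L(t)+o_{\mathbb P}(\sqrt s).$$
By Eqs (9) and (11), $H+2\tau L$ has conditional covariance
$$\Big(\frac{\sigma^2}{1+\sigma^2}+4\tau^2\Big)\min(t,t')+o_{\mathbb P}(s).$$
The prefactor equals $\nu^2/(1+\sigma^2)+o(1)$, because $c\to1/2$. Lemma 5 gives $F(sr)/(|\varepsilon|s)\Rightarrow r+B(r)$. Hence $t_{N_*}/s\Rightarrow T$, and Lemma 7(ii) converts this into (b).

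**Part (c).** Here $\varepsilon'\sqrt P=h-2\tau L_\infty/\sqrt P+o_{\mathbb P}(1)$. Eq (10) and Lemmas 5(i) and 7(i) give, uniformly on $[0,1]$,
$$\frac{F(P\ell)}{\sqrt P}=-h\ell+\frac{\iota Q_\infty V(\ell)-H(P\ell)}{\sqrt P}-2\tau\frac{L(P\ell)-\ell L_\infty}{\sqrt P}+o_{\mathbb P}(1).$$
By Eq (11) and Lemmas 5 and 7(i), the two fractions on the right converge jointly in $C[0,1]$ to independent copies of $Z_0$ and $B^\circ$. Since $b^2/P\to1$ and the clock converges uniformly, the process limit follows.

It remains to examine the minimizer. As $x\downarrow0$, the processes $x^{-1/2}Z(xr)$ and $x^{-1/2}[Z(1-xr)-Z(1)]$ converge in finite-dimensional distributions to Brownian motions. Their variance rates are $\sigma^2/(1+\sigma^2)+4\tau^2$ and $1+4\tau^2$. On a suitable finite set, a Brownian motion takes a negative value with probability arbitrarily close to one. Thus almost surely neither endpoint minimizes $Z$.

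A continuous Gaussian process on $(0,1)$ whose increments all have positive variance almost surely has at most one minimizer [10, Lemma 2.6]. To check this condition, take $0<\ell<\ell'<1$ and put $k=\iota[V(\ell')-V(\ell)]$.

- If $k=0$, the increment of $Z_0$ has variance $V(\ell)+V(\ell')-2\Gamma(\ell,\ell')$. This is positive because $\Gamma$ increases strictly in its first argument and decreases strictly in its second.
- If $k\ne0$, the increment is the limit of $P^{-1/2}[k(\|m_M+d+e_N\|^2-P)-d^\top(e_N-m_M)]$. The three squared norms in its expansion are uncorrelated with each other and with the cross terms. The covariances in Eq (8) sum to $I$, so the squared norms contribute variance at least $2k^2/3$.

Hence $t_{N_*}/P\Rightarrow\ell_*\in(0,1)$, and Lemma 7(i) gives $N_*/P\Rightarrow\alpha(\ell_*)$.

**Part (d).** Put $s=4\delta^2/\varepsilon^2$, which is $o(P)$ and bounded away from zero. Apply Lemma 7(iii) with $N_0=\lceil P^{3/2}/\sqrt s\rceil$. Then $\operatorname{Tr}A_{N_0}\sim\sigma^2\sqrt{Ps}\gg s$. On the range $\operatorname{Tr}A_N\le Ks$, both $\|A_N\|$ and the clock steps therefore vanish uniformly in probability.

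Let $\bar Q_N=\|e_N\|^2-\operatorname{Tr}A_N$, so that $Q_\infty-Q_N=2H_N+\bar Q_N$. On this range, Eq (10) gives
$$F_N-F_\infty=\varepsilon\operatorname{Tr}A_N-2(1-c)H_N+2\tau e_N^\top w+\varepsilon\bar Q_N+o_{\mathbb P}(\sqrt s).$$
The conditional variance of $\bar Q_N$ is $2\operatorname{Tr}A_N^2=o_{\mathbb P}(s)$. By tightness, this term is uniformly $o_{\mathbb P}(\sqrt s)$.

The processes $H_N$ and $e_N^\top w$ are uncorrelated. For $M\le N$, each has covariance $(1+o_{\mathbb P}(1))\operatorname{Tr}A_N$. Lemma 5(ii) applies because $\|\mathrm{Cov}_Xe_N\|=\|A_N\|\to0$. Since $\varepsilon s=2\delta\sqrt s$, we obtain
$$\tilde F(sr)/(\varepsilon s)\Rightarrow r+B(r).$$
Thus $\operatorname{Tr}A_{N_*}/s\Rightarrow T$ and $2(F_\infty-F_{N_*})/(\varepsilon s)\Rightarrow\mathrm{Exp}(1)$. Finally, Lemma 7(iii) gives $N_*\operatorname{Tr}A_{N_*}=(1+o_{\mathbb P}(1))\sigma^2P^2$, and $b^2/P\to1$. ∎

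## D Proof of Theorem 2

**Duality.** Write $a=1-\ell$ and $a'=1-\ell'$. The map $\varphi(\ell)=(1+\sigma^2)a/(\sigma^2+a)$ is a decreasing involution of $[0,1]$, and
$$1-\varphi(\ell)=\frac{\sigma^2\ell}{\sigma^2+a},\qquad \sigma^2+(1-\varphi(\ell))(1-\varphi(\ell'))=\frac{\sigma^2(1+\sigma^2)(\sigma^2+aa')}{(\sigma^2+a)(\sigma^2+a')}.$$
Substitution in Eqs (2) and (3) gives
$$\alpha(\varphi(\ell))=\frac{(1+\sigma^2)^2}{\alpha(\ell)},\qquad\Gamma(\varphi(\ell'),\varphi(\ell))=\Gamma(\ell,\ell').$$
Thus $Z_0\circ\varphi$ has the law of $Z_0$ for either value of $\iota$. Uniqueness of the minimizer gives part 1.

**Uniform limits.** By Eq (8), $\mathrm{Var}_X(H_N-H_M)=\operatorname{Tr}(D-D^2)\le t_N-t_M$. Passing to the limit gives
$$\mathrm{Var}[Z_0(\ell')-Z_0(\ell)]\le V(\ell)+V(\ell')-2\Gamma(\ell,\ell')\le\ell'-\ell.\tag{13}$$
The laws of $Z_0$ are therefore tight as $\sigma$ varies.

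As $\sigma\to\infty$, we have $\Gamma\to\ell(1-\ell')$, so $Z_0$ becomes a Brownian bridge when $\iota=0$. As $\sigma\to0$, we have $V\le\sigma/2$, so $Z\Rightarrow2\tau B^\circ$. In this limit $\alpha(\ell)\to\ell$ locally uniformly on $[0,1)$. The minimizer of a Brownian bridge is unique and uniformly distributed. This proves part 3 and the case $\tau>0$ of part 2.

**The interpolation threshold.** Let $\tau=0$ and $\sigma\to0$, and fix $\vartheta\in(0,1)$. On $[0,1-\vartheta]$, the derivatives of $\Gamma$ are $O(\sigma^2)$. The interval $[1-\sigma^2/\vartheta,1]$ has length $O(\sigma^2)$. Since $Z_0(0)=Z_0(1)=0$, Eq (13) and Kolmogorov's bound give $\sup|Z_0|=O_{\mathbb P}(\sigma)$ on both intervals.

On the other hand, $\sigma^{-1/2}Z_0(1-\sigma r)$ has limiting covariance $\min(r,r')/(1+rr')$. The limiting process rescales to Brownian motion near $r=0$. As in Appendix C, it takes a negative value on a suitable finite set with probability arbitrarily close to one. Hence $\sigma^{-1}\min Z_0\to-\infty$ in probability.

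It follows that $\sigma^2/\vartheta<1-\ell_*<\vartheta$ with probability tending to one. By Eq (2), this implies $|\alpha_*-1|<\vartheta$. ∎

## E Proof of Theorem 3

Here
$$F_N=P(R_N-R_0)=m_N^\top\Sigma m_N-2m_N^\top\Sigma\mathcal Kg.$$
Put $G_N=\Sigma^{1/2}A_N\Sigma^{1/2}$, which is the resolvent of Lemma 6 with $\Lambda=\Sigma^{-1}$. The conditional mean of $F_N$ is $\mu_N=\operatorname{Tr}[(I-2\mathcal K)(\Sigma-G_N)]$, and Lemma 5 applies to $Y_N=F_N-\mu_N$.

**Localization.** Lemma 6 and a union bound give
$$\max_{N\le CP}|\mu_N-Pf(N/P)|=O_{\mathbb P}(\sqrt{\log P}).\tag{14}$$
The trace of $G_N$ decreases in $N$, and its normalized limit vanishes as $\alpha\to\infty$. Hence $\mu_N/P-f(N/P)\to0$ in probability, uniformly over all $N$. Lemma 5(i) gives $\sup_N|Y_N|=O_{\mathbb P}(\sqrt P)$. Therefore $N_*$ exists with probability tending to one, and $N_*/P\to\alpha_0$ in probability.

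Let $N_0=\lfloor\alpha_0P\rfloor$. For a small constant $\vartheta>0$, Eq (14) gives
$$\mu_{N_0+k}-\mu_{N_0}\ge\vartheta k^2/P-O_{\mathbb P}(\sqrt{\log P})$$
uniformly for $|k|\le\vartheta P$. By Lemma 5(i), the probability that $|Y_{N_0+k}-Y_{N_0}|>\vartheta k^2/(2P)$ for some $|k|\ge KP^{2/3}$ is at most
$$C\sum_{j\ge0}\frac{P^4}{(2^jKP^{2/3})^6}\le CK^{-6}.$$
Thus $N_*-N_0=O_{\mathbb P}(P^{2/3})$.

**Local variance.** Take $M<N$ within $O(P^{2/3})$ of $N_0$. Put $k=N-M$, $G=G_M$ and $\Delta=G_M-G_N$. In the notation of Eq (8),
$$F_N-F_M=2d^\top\Sigma[(I-\mathcal K)m_M-\mathcal Ke_N]+d^\top\Sigma(I-2\mathcal K)d.$$
Its conditional variance is
$$4\operatorname{Tr}\Delta\big[\Sigma(I-\mathcal K)^2-G+\mathcal KG+G\mathcal K\big]-4\operatorname{Tr}(\Delta\mathcal K)^2+2\operatorname{Tr}(\Delta(I-2\mathcal K))^2.\tag{15}$$

Let $\Xi$ collect the $k$ new whitened inputs. The Woodbury identity gives
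$$\Delta=G\Xi(P\sigma^2I+\Xi^\top G\Xi)^{-1}\Xi^\top G.$$
For bounded symmetric $\Theta$ independent of $\Xi$, we have $\|\Xi^\top\Theta\Xi-(\operatorname{Tr}\Theta)I_k\|=o_{\mathbb P}(P)$. This follows from Bernstein's inequality and a net of $9^k$ unit vectors, since $k=o(P)$. Consequently, for $j=1,2$ and bounded symmetric $\Theta$ determined by $X_M$,
$$\frac1k\operatorname{Tr}(\Delta\Theta)^j=\Big(\frac{\operatorname{Tr}G^2\Theta}{PE}\Big)^j+o_{\mathbb P}(1).\tag{16}$$

To evaluate these traces, let $\Pi_\pm$ be the eigenprojections of $\Sigma$. Lemma 6 with $\Lambda=\Sigma^{-1}+zI$, for small real $z$, gives
$$P^{-1}\operatorname{Tr}\Pi_\pm(G^{-1}+zI)^{-1}\to\frac{\rho_\pm}{s_\pm^{-1}+\Omega(z)},\qquad\alpha_0=(\Omega-z)\big[\sigma^2+\langle(s^{-1}+\Omega)^{-1}\rangle\big].$$
Here $\Omega(0)=\omega$, and implicit differentiation gives $\partial_z\Omega(0)=E/(E-\omega\langle a^2\rangle)=E\omega'$. The normalized traces are analytic and uniformly bounded near $z=0$. By Vitali's theorem, applied along almost surely convergent subsequences, their derivatives converge in probability:
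$$P^{-1}\operatorname{Tr}\Pi_\pm G^2\to\rho_\pm a_\pm^2E\omega',\qquad P^{-1}\operatorname{Tr}\Pi_\pm G^3\to\rho_\pm\big[a_\pm^3E^2\omega'^2-\tfrac12a_\pm^2\,\partial_z^2\Omega(0)\big].$$

At $\alpha_0$ we have $\langle(1-2\kappa)a^2\rangle=0$ and $f''=2\omega'^2\langle(2\kappa-1)a^3\rangle$. By Eq (16), the three terms of Eq (15), divided by $k$, therefore converge to
$$4\omega'\langle s(1-\kappa)^2a^2\rangle+2Ef'',\qquad-\omega'^2\langle a^2\rangle^2,\qquad0.$$
Their sum is the constant $v$ of Eq (7).

To see that $v>0$, note that the term $d^\top\Sigma\mathcal Ke_N$ is uncorrelated with the rest of the increment. It contributes variance
$$4\operatorname{Tr}(\Delta\mathcal KG_N\mathcal K)\ge4\lambda_{\min}(G_N)\operatorname{Tr}\Delta\mathcal K^2.$$
The singular value bound of Appendix B keeps $\lambda_{\min}(G_N)$ away from zero with high probability, and $k^{-1}\operatorname{Tr}\Delta\mathcal K^2\to\omega'\langle\kappa^2a^2\rangle>0$.

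**The limit.** The increment variances determine the covariances by polarization. Lemma 5, at scale $P^{2/3}$, and Eq (14) now give
$$P^{-1/3}\big(F_{N_0+\lfloor rP^{2/3}\rfloor}-F_{N_0}\big)\Rightarrow\tfrac12f''(\alpha_0)r^2+\sqrt v\,B(r)$$
uniformly on compact sets. The limit tends to $+\infty$ as $|r|\to\infty$ and has a unique minimizer [10, Lemma 2.6]. The argmin theorem and Brownian scaling complete the proof. ∎
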